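\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\PP}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[SGD with momentum without injected noise]{The exact threshold for absolute continuity of SGD with momentum without injected noise}
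\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite dataset, stochastic gradient descent with momentum $\mu$ in dimension $d$ draws one of $M$ minibatches at each step and multiplies phase-space volume by $\mu^d$. We show that the number $M\mu^d$ decides the type of its stationary laws. If $M\mu^d<1$, they are all singular. If $M\mu^d>1$, then for almost every family of smooth losses, every compactly supported stationary law has a density. No convexity, contraction or small step size is assumed. For confining losses, the same threshold decides whether injected Gaussian noise can be removed in total variation, and whether the algorithm becomes asymptotically singular to the underdamped Langevin diffusion.

\smallskip
\noindent\textbf{Keywords}: Stochastic Gradient Descent with momentum (SGDm), Total Variation Distance, Absolute Continuity, Iterated Function Systems, Underdamped Langevin Diffusion

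\noindent\textbf{MSC2020 subject classification}: 60J05, 60J20, 37H05, 28A80.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Training a model on $n$ samples leads to the problem
\[
\text{minimize}\quad \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d .
\]
Let $\mathcal B$ be a family of $M$ distinct subsets of $\{1,\dots,n\}$, each of size $N$. The usual choices are all such subsets, so that $M=\binom nN$, or a fixed partition, so that $M=n/N$. Put $f_B=N^{-1}\sum_{i\in B}f_i$. Stochastic gradient descent with heavy-ball momentum \cite{Pol} (SGDm) reads
\begin{equation}\label{sgdm}
\begin{cases}
m_{k+1}=(1-\gamma\eta)m_k-\eta\nabla f_{B_k}(x_k)+\beta\sqrt\eta\,\zeta_k,\\
x_{k+1}=x_k+\eta m_{k+1},
\end{cases}
\end{equation}
where the $B_k$ are uniform on $\mathcal B$, the $\zeta_k$ are standard Gaussian vectors, and all are independent. The momentum parameter is $\mu=1-\gamma\eta\in(0,1)$. The continuous model of \eqref{sgdm} is the underdamped Langevin diffusion
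\begin{equation}\label{uld}
d\mathbf M_t=-\gamma\mathbf M_t\,dt-\nabla\bar f(\mathbf X_t)\,dt+\beta\,dW_t,\qquad d\mathbf X_t=\mathbf M_t\,dt .
\end{equation}

Guillin, Wang, Xu and Yang \cite{GWXY} bounded the total variation distance between \eqref{uld} and an online variant of \eqref{sgdm}, uniformly in time. Their proof uses Malliavin calculus in the Gaussian variables, so it needs $\beta>0$. The algorithm used for training has $\beta=0$, and each of its steps has at most $M$ outcomes. A question then comes before any error estimate: does its long-run law have a density at all? If it does not, its total variation distance from the equilibrium of \eqref{uld} is maximal. We answer this question for almost every family of smooth losses. The answer depends only on $M\mu^d$.

\subsection{Literature Review}
Error estimates for stochastic gradient versions of \eqref{uld}, such as \cite{GWXY,PW}, use the smoothing of the injected noise. Without it, constant-step methods are usually studied in Wasserstein or Kolmogorov-type distances \cite{DDB,SZ}; see \cite{LZW} for a recent limit theory with momentum. Total variation estimates are known when the data stream itself supplies continuous noise \cite{LW}.

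On a finite dataset the algorithm is an iterated function system. Camuto et al.\ \cite{Cam} used an upper bound on the dimension of its stationary law, in terms of entropy and contraction, to control generalization. Lower bounds are much harder. Quadratic losses already give Bernoulli convolutions, which are absolutely continuous for almost every supercritical parameter \cite{Sol} but not for every one \cite{Erd}; see \cite{KK} for recent explicit examples. The transversality method reaches the entropy threshold for families of one-dimensional maps satisfying a transversality condition \cite{SSU}. Tsujii obtained generic absolute continuity for solenoidal skew products and partially hyperbolic surface maps \cite{Ts1,Ts2}. Absolute continuity for random diffeomorphisms is also studied in \cite{BEFR}.

The results closest to ours in method are \cite{PSS,JPS}. They reach the entropy threshold for affine systems that contract, at least on average, when fresh continuous randomness is added at each step or at each node of the coding tree. In SGDm the same $M$ maps are used forever, and for nonconvex losses they may have expanding or neutral directions. We know of no earlier result that reaches the entropy threshold for a finite family of nonlinear maps without a contraction or hyperbolicity hypothesis.

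\subsection{Contributions and Methods}
(1) We locate the transition between singular and absolutely continuous stationary laws exactly, at
\[
\log M=d\log(1/\mu).
\]
The singular side is an elementary volume count. Our main result is the converse, for every step size and almost every smooth family of losses.

(2) For confining losses above the threshold, the iterates converge in total variation, up to a period, from every initial density. The limit $\beta\to0$ of the stationary laws also holds in total variation. Below the threshold both conclusions fail.

(3) The proof treats the losses as a random landscape, drawn once. It compares SGDm with an auxiliary process that resamples a tiny piece of the landscape wherever it steps. For that process, different minibatches are almost orthogonal at high frequency, which gives the factor $(M\mu^d)^{-1}$ per step. The second-moment cancellation is in the spirit of \cite{PSS,JPS}, and its use in an operator inequality follows \cite{Ts1}. Since a minibatch acts on only $d$ of the $2d$ coordinates, we use the randomness of the Hessian to treat the others without losing the sharp constant.

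(4) The two processes agree until a trajectory returns close to its own past. Such recurrence is a known obstacle in perturbation arguments \cite{KH}. We control it by counting exact coincidences and then inducting on scales. Finally, concentration of measure makes the estimates simultaneous in the starting point. A similar passage from averaged to quenched estimates is used for random directed graphs in \cite{BCS}.

\subsection{Structure of The Paper}
Section \ref{s2} gives the setting and the results. Section \ref{s3} states the lemmas on returns and on the resampling process, and Section \ref{s4} derives the results from them. Appendix \ref{sA} records two published theorems that we use. Appendix \ref{sB} proves the lemmas of Section \ref{s3}.

\section{Preliminary and Main Results}\label{s2}

\subsection{Notations and Assumptions}
On Euclidean spaces $|\cdot|$ is the maximum norm. We identify densities with measures and write $\|\cdot\|_1$ for the total variation norm, so that $\TV(\nu,\nu')=\|\nu-\nu'\|_1\in[0,2]$.

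Fix $\mathcal B$, $\mu\in(0,1)$ and $h=\eta^2>0$. With $x_{-1}=x_0-\eta m_0$, the \emph{state} $z_k=(x_{k-1},x_k)$ is an invertible linear image of $(m_k,x_k)$, and \eqref{sgdm} becomes
\begin{equation}\label{rec}
x_{k+1}=b_{B_k}(x_k)-\mu x_{k-1}+e_k,\qquad b_B(y)=(1+\mu)y-h\nabla f_B(y),
\end{equation}
with $e_k=\beta\eta^{3/2}\zeta_k$. Unless stated otherwise, $\beta=0$. The map $T_B(x,y)=(y,b_B(y)-\mu x)$ is a diffeomorphism of $\R^{2d}$ with $|\det DT_B|=\mu^d$.

We now say what ``almost every family of losses'' means. A \emph{cell of level} $s\ge1$ is a half-open dyadic cube $Q\subset\R^d$ of side $2^{-s}$, with center $c_Q$. Fix $\phi\in C_c^\infty((-1,1)^d;[0,1])$ equal to $1$ near $[-\frac12,\frac12]^d$, and put $\phi_Q(x)=\phi(2^s(x-c_Q))$. Fix any $\varepsilon_0\in(0,\frac12]$ and let $a_s=\varepsilon_0s^{-s}$. Define
\begin{equation}\label{pert}
G_i(x)=\sum_{s\ge1}a_s\sum_{Q\text{ of level }s}\phi_Q(x)\Big[\langle\xi_{i,Q},x-c_Q\rangle+\frac{\tau_Q}2\langle x-c_Q,x-c_Q\rangle\Big],
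\end{equation}
where the $\xi_{i,Q}\in[-1,1]^d$ and $\tau_Q\in[-1,1]$ are independent and uniform. The derivatives of $G_i$ of each order are uniformly $O(\varepsilon_0)$. A property holds for \emph{almost every} $f=(f_1,\dots,f_n)$ if, for \emph{every} $f^0\in C^\infty(\R^d)^n$, it holds for $f^0+G$ with probability one. This is an explicit form of prevalence \cite{HSY}. The perturbation $G$ is drawn once and does not change during the run.

The following assumption is used only for convergence statements.

\begin{assumption}\label{A1}
There are a Lipschitz function $V:\R^{2d}\to[0,\infty)$ with compact sublevel sets and constants $\theta\in(0,1)$, $C_0>0$ such that $V\circ T_B\le\theta V+C_0$ for all $B\in\mathcal B$.
\end{assumption}

For example, let $f_i$ be a weight decay $\frac\alpha2\langle x,x\rangle$ plus any function with bounded gradient, and let $0<h\alpha<2(1+\mu)$. Then $T_B$ is a bounded perturbation of a fixed linear map of spectral radius less than one, and $V$ can be taken to be a norm. Assumption \ref{A1} is preserved when $G$ is added.

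\subsection{Main Results}

\begin{theorem}\label{T1}
\textup{(i)} If $M\mu^d<1$, then for every $f$, every stationary law of SGDm is singular with respect to Lebesgue measure on $\R^{2d}$.

\textup{(ii)} If $M\mu^d>1$, then for almost every $f$, every compactly supported stationary law of SGDm is absolutely continuous.
\end{theorem}

Under Assumption \ref{A1}, stationary laws exist and are all compactly supported. Denote their set by $\mathcal S$.

\begin{theorem}\label{T2}
Let $M\mu^d>1$. For almost every $f$, Assumption \ref{A1} implies the following.

\textup{(i)} There are finitely many ergodic stationary laws. There is an integer $p\ge1$ such that, for every absolutely continuous initial law, the law of $(m_{pk},x_{pk})$ converges in total variation as $k\to\infty$.

\textup{(ii)} If $\pi_\beta$ is a stationary law of \eqref{sgdm} with injected noise $\beta>0$, then
\[
\lim_{\beta\to0}\ \inf_{\pi\in\mathcal S}\TV(\pi_\beta,\pi)=0 .
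\]
\end{theorem}

When $M\mu^d<1$, the distance in (ii) equals $2$ for every $\beta>0$, because $\pi_\beta$ has a density.

\begin{corollary}\label{C3}
Let $(m_k,x_k)$ be SGDm without injected noise. Let $(\mathbf M_t,\mathbf X_t)$ solve \eqref{uld} with any $\beta>0$, and suppose that its law converges in total variation to its Gibbs equilibrium. Put $\Delta_k=\TV(\mathcal L(m_k,x_k),\mathcal L(\mathbf M_{k\eta},\mathbf X_{k\eta}))$ and $\eta_c=(1-M^{-1/d})/\gamma$.

\textup{(i)} If $\eta>\eta_c$, then $\Delta_k\to2$ for every $f$ and every initial law.

\textup{(ii)} If $\eta<\eta_c$, then for almost every $f$ satisfying Assumption \ref{A1} and every absolutely continuous initial law, $\limsup_k\Delta_k<2$.
\end{corollary}

\begin{remark}
(i) ``Almost every'' cannot be dropped. Take $d=N=1$, $n=M=2$ and $f_{1,2}(x)=\frac{1+\mu}{2h}x^2\pm x$. Then $x_{k+1}=-\mu x_{k-1}\mp h$, and the stationary law is a product of two Bernoulli convolutions with parameter $\mu$. It is singular for $\mu=(\sqrt5-1)/2>1/2$ by \cite{Erd}.

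(ii) The threshold can lie in the range used in practice. For $d=10^4$, $n=5\cdot10^4$, $N=128$ and $M=\binom nN$, it is $\mu\approx0.915$.

(iii) We do not treat the critical value $M\mu^d=1$, and we give no rate in $\eta$ for $\Delta_k$. The position in \eqref{sgdm} is updated with the new momentum, as in the heavy-ball method. The scheme of \cite{GWXY} uses the old momentum, and its Jacobian is not constant.
\end{remark}

\section{Auxiliary Lemmas}\label{s3}

In this section $M\mu^d>1$, so $M\ge2$. Fix $f^0$ and an integer $\rho'$. We modify each $f_i^0$ away from $[-\rho',\rho']^d$ so that it equals $\frac{1+\mu}{2h}\langle x,x\rangle$ outside a compact set, and then add $G$. For this \emph{modified system}, $b_B$ and its derivatives are bounded uniformly in $G$. Choose $\rho>\rho'$ with $(1-\mu)\rho>\sup|b_B|+1$, and put
\[
\K_0=[-\rho,\rho]^{2d},\qquad \K=[-\rho-1,\rho+1]^{2d}.
\]
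A \emph{forcing} is a deterministic sequence $e=(e_k)$ in \eqref{rec} with $|e_k|\le1$. Under any forcing both cubes are invariant, and $\K$ is mapped into $\K_0$ in a bounded number of steps.

The \emph{environment} $\omega$ is the collection of \emph{variables} $\omega_Q=((\xi_{i,Q})_i,\tau_Q)$. We write $\bP,\bE$ for its law and expectation, and $\PP_z,\mathbb E_z$ for the chain started from $z$ in a fixed environment. A point $y$ \emph{feels} a variable $\omega_Q$ of level $s$ if $|y-c_Q|<2^{-s}$; otherwise $b_B(y)$ does not depend on $\omega_Q$. For $y\in Q$,
\begin{equation}\label{loc}
b_B(y)=b_B^Q(y)-ha_s\Big(\frac1N\sum_{i\in B}\xi_{i,Q}+\tau_Q(y-c_Q)\Big),
\end{equation}
where $b_B^Q$ does not depend on $\omega_Q$. Constants $c,C$ may depend on all the data fixed so far. They never depend on $\omega$, the level, the forcing, or the length of a trajectory.

\subsection{Return Estimates}
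A \emph{word} is a finite sequence of batches. A time $j$ is an \emph{$\epsilon$-return} if $|x_j-x_i|\le\epsilon$ for some $0\le i<j$, and $j-i$ is then a \emph{gap}. An entry of a list of positions is \emph{$\epsilon$-isolated} if every other entry is at distance greater than $\epsilon$. Without forcing, put
\[
p(l,\epsilon)=\sup_{z\in\K,\,x\in\R^d}\PP_z(|x_l-x|\le\epsilon).
\]
By the Markov property, this is nonincreasing in $l$.

\begin{lemma}\label{L1}
Almost surely, $p(l,0)\le(l+1)^{16M}M^{-l}$ for all $l$, and for every $z$ the $\PP_z$-expected total number of $0$-returns is at most $64M$.
\end{lemma}

Two consecutive isolated positions randomize the whole state.

\begin{lemma}\label{L2}
Fix all variables except those of some cells of level $s$, called free. Fix a forcing, $z\in\K$, $q\le4$ words of length $L$, and $0\le j\le L-2$. Let $E$ be the event that the $2q$ positions at times $j,j+1$ lie in free cells and are $2^{1-s}$-isolated among the positions of the $q$ trajectories at times $0,\dots,L-1$. If $\Psi\ge0$ is a function of the positions at times $j+1,\dots,L$, then
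\[
\bE[\mathbf 1_E\Psi]\le a_s^{-C}\int_{\K^q}\bE\,\Psi_{z^1,\dots,z^q}\,dz^1\cdots dz^q ,
\]
where $\Psi_{z^1,\dots,z^q}$ is evaluated on the trajectories restarted from $z^1,\dots,z^q$ at time $j+2$. In particular, on $E$ the $q$ final states have joint density at most $C^La_s^{-C}$ on $\K^q$.
\end{lemma}

Put $g(\lambda)=\lceil\exp((\log\lambda)^3)\rceil$.

\begin{lemma}\label{L3}
Almost surely, for all large $\lambda$, the following hold without forcing, with $g=g(\lambda)$ and $\epsilon=2^{-g}$.

\textup{(a)} $p(g,\epsilon)\le e^{-\lambda}$.

\textup{(b)} For every $z\in\K$, with $\PP_z$-probability at least $1-e^{-\lambda}$ there is $i\in[g,2g)$ such that $x_i$ and $x_{i+1}$ are $\epsilon$-isolated in $x_0,\dots,x_{3g}$.
\end{lemma}

\begin{lemma}\label{L4}
For integers $g,\sigma\ge2$ there is a level $s\ge\sigma$, with $\log s\le C(\log\sigma+(\log g)^2)$, with the following property. For all values of the variables of level less than $\sigma$, every word, every forcing and $1\le l\le g$,
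\[
\bE\Leb\{z\in\K:|x_l-x_0|\le4\cdot2^{-s}\}\le C^g2^{-\sigma}.
\]
\end{lemma}

We now fix the scales used to study the law at resolution $2^{-r}$, where $r$ is a large integer. Put
\[
\lambda_1=(\log r)^2,\quad g_1=g(\lambda_1),\quad \lambda_2=\lambda_1+g_1\log M,\quad g=g(\lambda_2),\quad t=4g,\quad\epsilon=2^{-2g}.
\]
Then $g\le\exp((\log\log r)^C)=r^{o(1)}$. Variables of level at least $2g$ are \emph{fine}, and the others are \emph{coarse}. A forcing is \emph{small} if $|e_k|\le2^{-r/4}$. Changing the fine variables, adding a small forcing, and moving the starting point by $2^{-r}$ change the first $3g$ positions by at most
\begin{equation}\label{stab}
C^{g}(a_{2g}+2^{-r/4})<\epsilon .
\end{equation}
Let $\Omega_r$ be the event that (a) and (b) of Lemma \ref{L3} hold for $\lambda_1$ and $\lambda_2$, with radius $4\epsilon$, for all values of the fine variables and all small forcings. It depends only on the coarse variables. By Lemma \ref{L3} and \eqref{stab}, almost surely $\Omega_r$ occurs for all large $r$.

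The \emph{group} of a cell $Q$ of level $2g$ consists of the variables of all cells contained in $Q$. It is felt only at distance less than $\epsilon$ from $c_Q$. For $z\in\K$, let $\mathcal I(z)$ be the set of positions reachable from $z$ up to time $g_1$ when the fine variables and the forcing are zero. It has at most $2M^{g_1}$ points. A group is \emph{frozen} (for $z$) if $\dist(c_Q,\mathcal I(z))\le2\epsilon$, and \emph{free} otherwise.

Given a level $s$, we say that a trajectory \emph{fails} if, for some $j\in[t,r^2]$, either $j$ is a $4\cdot2^{-s}$-return or $x_j$ feels a frozen variable.

\begin{lemma}\label{L5}
For large $r$ there is a deterministic level $s$, with $2g\le s\le r^{o(1)}$, with the following property. Fix coarse variables in $\Omega_r$, a point $z\in\K$, any values of the groups frozen for $z$, and a small forcing. Then, averaging over the free groups,
\[
\bE\,\PP_{z'}(\text{the trajectory fails})\le r^{-8}\qquad\text{for every }z'\in\K .
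\]
\end{lemma}

\subsection{Auxiliary Lemmas for Total Variation Distance}
Fix a level $s$ and all variables of the other levels, and write $a=a_s$. For the cells of level $s$ with $|c_Q|\le\rho+2$, put $\psi_Q=\phi_Q/\sum_{Q'}\phi_{Q'}$, the sum running over all cells of level $s$. Let $\bE_Q$ average over the variables of $Q$ and of its $3^d-1$ neighbors, which we call the \emph{block} of $Q$. Define
\[
\Pi_y=\sum_Q\psi_Q(y)\bE_Q .
\]
This is a contraction on $L^1(\bP)$ and $L^2(\bP)$, and functions in its range do not depend on the variable of the cell containing $y$. If $\psi_Q(y)>0$, the block of $Q$ is felt only within distance $3\cdot2^{-s}$ of $y$.

For functions of $(\omega,z)$ with values in a Hilbert space, define
\begin{align*}
\cT u(y,x')&=\frac{\mu^{-d}}M\sum_B(\Pi_yu)\Big(\frac{b_B(y)+e-x'}\mu,\ y\Big),\\
\cU u(x,y)&=\frac1M\sum_B(\Pi_yu)\big(y,\ b_B(y)+e-\mu x\big).
\end{align*}
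Here $|e|\le1$, and $\Pi_y$ is applied before $b_B(y)$ is substituted. Without $\Pi_y$, these are the actions of one step of \eqref{rec} on densities and on observables. Let $\|\cdot\|$ be the norm of $L^2(\bP\otimes\Leb)$.

We write $\cU^l$ for any product of $l$ operators $\cU$, each with its own $e$. We write $\cT^l$ for any product of $l$ operators $\chi\cT$, each with its own $e$ and its own multiplier $\chi=\chi(\omega)\in\{0,1\}$.

\begin{lemma}\label{L6}
There is a constant $\vartheta\in(0,1)$, independent of $s$, such that the following hold.

\textup{(i)} We have $\cT^lu=u'+u''$ with $\|u'\|\le C\vartheta^l\|u\|$ and $\|u''\|+\|\nabla u''\|\le C^la^{-C}\|u\|$. The same holds for $\cU^l$.

\textup{(ii)} If $u$ and the partial products $\cT^ju$, $j<l$, have $L^1(dz)$-norm at most $2$ for every $\omega$, then $\|\cT^lu\|\le C\vartheta^l\|u\|+a^{-C}$.

\textup{(iii)} If $\Phi$ is bounded and vanishes outside $\K$, then for $k\ge l+2$ and $z,z'\in\K$,
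\[
\bE|\cU^k\Phi(z)-\cU^k\Phi(z')|\le a^{-C}\big(\vartheta^l+C^l|z-z'|\big)\sup|\Phi| .
\]
\end{lemma}

\section{Proofs of the Main Results}\label{s4}

Fix a smooth probability density supported in $(-1,1)^{2d}$. Let $J_r$ be convolution with its rescaling to width $2^{-r}$, and put $D_r=J_{r+1}-J_r$. For the modified system, let $\sP_\beta^k$ be the action of $k$ steps on measures, with $\sP=\sP_0$. Let $\sP^k_e$ be the action with forcing $e$. Both theorems rest on the following estimate.

\begin{proposition}\label{P}
Let $M\mu^d>1$. There are integers $A,A'\ge2$ such that almost surely, for all large $r$, all $z\in\K_0$, $A'r\le k\le r^2$ and $0\le\beta\le2^{-r/2}$,
\begin{align}
\|(I-J_r)\sP^kJ_{Ar}\delta_z\|_1&\le r^{-2},\label{P1}\\
\|D_r\sP_\beta^k\delta_z\|_1&\le r^{-2}.\label{P2}
\end{align}
\end{proposition}

\begin{proof}
In Steps 1--3, fix coarse variables in $\Omega_r$, the point $z$, the time $k$, the frozen groups, and a small forcing $e$. Take $s$ from Lemma \ref{L5}. Then $a^{-C}$ and $C^t$ are at most $\exp(r^{o(1)})$. Put
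\[
Z_1=\|(I-J_r)\sP_e^kJ_{Ar}\delta_z\|_1,\qquad Z_2=\|D_r\sP_e^k\delta_z\|_1 .
\]

\emph{Step 1: the starting point can be smeared.} Let $|z'-z|\le2^{-Ar}$ and fix the first $t$ batches. Up to time $t$, the trajectories from $z$ and $z'$ stay within $C^t2^{-Ar}<2^{-s}$ of each other.

Form $\omega^*$ from $\omega$ by resampling those variables of level $s$ that are frozen, or are felt by one of the two trajectories before time $t$. Condition on the other levels. The event that the resampled set equals a given set depends only on the variables in that set, and on this event so do $z_t$ and $z'_t$. Hence the level-$s$ variables of $\omega^*$ have their product law and are independent of $(z_t,z_t')$.

Let $\Phi(w)=\mathbf 1_\K(w)D_r\delta_w$, with values in $L^2(\R^{2d})$. These values have $L^2$-norm at most $C2^{dr}$, $L^1$-norm at most $2$, and support in a fixed bounded set. By definition, $\cU^{k-t}\Phi(\omega^*,z_t)$ is the expectation of $\Phi(z_k)$ for the following process. It starts from $z_t$ in the environment $\omega^*$. After each step from a position $y$, it chooses $Q$ with probability $\psi_Q(y)$ and resamples the block of $Q$.

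Run with the same batches, this process agrees with the true trajectory unless the latter fails. The same holds from $z'$. Lemmas \ref{L5} and \ref{L6}(iii) give
\[
\bE\|D_r\sP_e^k(\delta_z-\delta_{z'})\|_1\le Cr^{-8}+a^{-C}2^{dr}\big(\vartheta^l+C^{l+t}2^{-Ar}\big).
\]
Take $l$ to be a large constant multiple of $r$, then choose $A$ large, and then $A'$ so that $k-t\ge l+2$. Averaging over $z'$, we obtain
\begin{equation}\label{e1}
\bE\|D_r\sP_e^k(\delta_z-J_{Ar}\delta_z)\|_1\le Cr^{-8}.
\end{equation}

\emph{Step 2: a smeared start becomes smooth.} This time form $\omega^*$ by resampling only the frozen variables of level $s$. Start the chain from $J_{Ar}\delta_z$, use $\omega$ for the first $t$ steps, and use $\omega^*$ afterwards. Let $\varrho_j$ be its density at time $j$. This chain agrees with the true one unless the latter fails.

Let $t\le j<k$. For a cell $Q$, let $\varrho_j^Q\le\varrho_j$ be the contribution of the trajectories that do not feel the block of $Q$ before time $j$. It does not depend on that block. Writing $(\Pi u)(x,y)=\Pi_yu(x,y)$, we therefore have
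\[
\Pi\varrho_j-\varrho_j=\sum_Q\psi_Q(y)(\bE_Q-I)(\varrho_j-\varrho_j^Q).
\]
A trajectory contributes to $\psi_Q(y)(\varrho_j-\varrho_j^Q)$ only if $j$ is a $3\cdot2^{-s}$-return. So $\bE\|\Pi\varrho_j-\varrho_j\|_1\le2r^{-8}$.

Define $u_t=\varrho_t$ and $u_{j+1}=\chi_j\cT u_j$, where $\chi_j$ is the indicator of $\{\|\cT u_j\|_1\le2\}$. Where $\chi_j=0$ we have $\|\varrho_{j+1}\|_1=1\le\|\cT u_j-\varrho_{j+1}\|_1$, so this truncation does not increase the error. Thus
\[
\bE\|u_{j+1}-\varrho_{j+1}\|_1\le\bE\|\Pi u_j-\varrho_j\|_1\le\bE\|u_j-\varrho_j\|_1+2r^{-8},
\]
and $\bE\|u_k-\varrho_k\|_1\le2r^{-6}$.

Now condition on the other levels. We have $\|u_t\|\le C^t2^{dAr}$. If $A'$ is large enough, Lemma \ref{L6}(ii) gives $\|u_j\|\le a^{-C}$ for $j\ge k/2$. Apply Lemma \ref{L6}(i) to the last $l=\lfloor cr\rfloor$ steps, with $c$ small. For $r'\in\{r,r+1\}$,
\[
\|(I-J_{r'})u_k\|\le a^{-C}(\vartheta^l+C^l2^{-r})\le r^{-8}.
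\]
All the $u_j$ are supported in a fixed bounded set, so the $L^1$-norm is at most $Cr^{-8}$. Therefore $\bE\|(I-J_{r'})\sP_e^kJ_{Ar}\delta_z\|_1\le Cr^{-6}$. Together with \eqref{e1}, this gives
\begin{equation}\label{e2}
\bE Z_1+\bE Z_2\le Cr^{-6}.
\end{equation}

\emph{Step 3: concentration.} Let $Z$ be $Z_1$ or $Z_2$, regarded as a function of the free groups; finitely many of them matter. Let $p_Q(\omega)$ be the probability that the corresponding chain feels the free group of $Q$ before time $k$. By \eqref{stab} this cannot happen up to time $g_1$. So $p_Q\le r^2e^{-\lambda_1}$ by the definition of $\Omega_r$. Also $\sum_Qp_Q\le2^dr^2$, whence $\sum_Qp_Q^2\le Cr^4e^{-\lambda_1}$.

Running two environments with the same batches shows that
\[
|Z(\omega)-Z(\omega')|\le4\sum_Qp_Q(\omega)\,\mathbf 1\{\omega,\omega'\text{ differ on the group of }Q\}.
\]
By \eqref{e2}, the set $\{Z\le r^{-3}/2\}$ has probability at least $1/2$. If $Z(\omega)>r^{-3}$, the convex distance from $\omega$ to this set is at least $cr^{-5}e^{\lambda_1/2}\ge r^2$. Lemma \ref{Tal} gives $\bP(Z>r^{-3})\le e^{-r^3}$. Integrating over the frozen and coarse variables,
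\begin{equation}\label{e3}
\bP(\Omega_r\cap\{Z_i>r^{-3}\})\le e^{-r^3},\qquad i=1,2,
\end{equation}
for each fixed $z$, $k$ and small forcing.

\emph{Step 4: all starting points.} Fix also $\beta\le2^{-r/2}$. The Gaussian sequence $(e_j)_{j<k}$ is a small forcing except with probability at most $r^{-3}$. By \eqref{e3}, Fubini's theorem and Markov's inequality, outside a subset of $\Omega_r$ of probability $r^3e^{-r^3}$, the Gaussian probability that the forcing is small and $Z_2>r^{-3}$ is at most $r^{-3}$. Since $Z_2\le2$, the left side of \eqref{P2} is then at most $5r^{-3}$. For \eqref{P1} we use \eqref{e3} with $e=0$.

Both left sides are Lipschitz in $(z,\beta)$, with constant at most $C^{r^2}$. It therefore suffices to treat $e^{O(r^2)}$ triples $(z,\beta,k)$. A union bound and the Borel--Cantelli lemma finish the proof.
\end{proof}

From now on, when $M\mu^d>1$, we fix $\omega$ such that Proposition \ref{P} holds for every integer $\rho'$. The modified and original systems have the same transitions from $[-\rho',\rho']^{2d}$.

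\subsection{Proof of Theorem \ref{T1}}
(i) Let $\pi$ be stationary and $K$ compact. The set $K_k$ of states reachable from $K$ in $k$ steps satisfies
\begin{equation}\label{vol}
\Leb(K_k)\le(M\mu^d)^k\Leb(K),
\end{equation}
while $\pi(K_k)\ge\pi(K)$. So $\limsup_kK_k$ is a Lebesgue null set of $\pi$-measure at least $\pi(K)$. Let $K$ increase to $\R^{2d}$.

(ii) Choose $\rho'$ so that $\pi$ is supported in $[-\rho',\rho']^{2d}$. Then $\pi=\int\sP^k\delta_z\,\pi(dz)$, and \eqref{P2} gives $\|D_r\pi\|_1\le r^{-2}$ for large $r$. Thus $(J_r\pi)_r$ is Cauchy in $L^1$. It converges weakly to $\pi$, so $\pi$ has a density. \qed

\subsection{Proof of Theorem \ref{T2}}
The compact set $K=\{V\le C_0/(1-\theta)+1\}$ is invariant and absorbs every bounded set. Choose $\rho'$ with $K\subset[-\rho',\rho']^{2d}$.

(i) The set $\mathcal D_r=\{J_r\nu:\nu\text{ a probability on }\K_0\}$ is compact in $L^1$. By \eqref{P1}, for $r\ge r_0$ and $A'r\le k\le r^2$, the operator $\sP^k$ maps $\mathcal D_{Ar}$ to within $r^{-2}$ of $\mathcal D_r$.

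Fix $r\ge r_0$ and put $r_i=A^ir$. For large $k$, let $I$ be the largest index with $2A'r_I\le k$. Write $k=k_0+\dots+k_I$ with $k_i=A'r_i$ for $i<I$; then $A'r_I\le k_I\le r_I^2$. Apply the preceding statement with $k_I,\dots,k_0$ in turn. For every density $u$ on $\K_0$ we get
\[
\dist(\sP^ku,\mathcal D_r)\le\|u-J_{Ar_I}u\|_1+2r^{-2}.
\]
The first term tends to zero as $k\to\infty$. So the orbit of $u$ is totally bounded, and its limit points lie in the compact set
\[
\mathcal F=\{v\in L^1(\K_0):\dist(v,\mathcal D_r)\le2r^{-2}\text{ for all }r\ge r_0\}.
\]
Lemma \ref{LLY} provides the period $p$, and hence convergence for initial densities on $K$. A general initial density is an $L^1$-limit of compactly supported ones, and these are absorbed by $K$.

By Theorem \ref{T1}, each stationary law is a density fixed by $\sP$, so it lies in $\mathcal F$. Distinct ergodic laws are at distance $2$, so there are finitely many.

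(ii) With noise, $V(z_{k+1})\le\theta V(z_k)+C_0+C\beta|\zeta_k|$. Iterating and using Markov's inequality gives $\pi_\beta(K^c)\le C\beta$. The stationary chain therefore agrees with the modified one for $k$ steps, except with probability $Ck\beta$. Put $r_\beta=\lfloor2\log_2(1/\beta)\rfloor$. By \eqref{P2},
\[
\|D_r\pi_\beta\|_1\le r^{-2}+Cr\beta\qquad(r_0\le r\le r_\beta).
\]
Two noisy steps of the modified chain produce a density whose gradient has $L^1$-norm at most $C/\beta$. Hence $\|(I-J_{r_\beta})\pi_\beta\|_1\le C\beta$. Summing over the scales,
\[
\limsup_{\beta\to0}\|(I-J_r)\pi_\beta\|_1\le2/r\qquad(r\ge r_0).
\]
Every sequence $\beta\to0$ has a subsequence along which $\pi_\beta$ converges weakly to some $\pi$, and $\pi\in\mathcal S$ by continuity of the maps. Along it, $J_r\pi_\beta\to J_r\pi$ in $L^1$ for each $r$. Letting $r\to\infty$ gives $\|\pi_\beta-\pi\|_1\to0$. \qed

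\subsection{Proof of Corollary \ref{C3}}
The condition $\eta>\eta_c$ means $M\mu^d<1$. By \eqref{vol}, all but an arbitrarily small part of the law of $z_k$ then lies on a set whose volume tends to zero. The Gibbs law is absolutely continuous, so $\Delta_k\to2$.

If $\eta<\eta_c$, Theorem \ref{T2}(i) shows that along each residue class modulo $p$ the law of $z_k$ converges in total variation to a density. The Gibbs density is everywhere positive, so its distance from each of these $p$ limits is less than $2$. \qed

\begin{thebibliography}{99}
\bibitem{BCS} C. Bordenave, P. Caputo, J. Salez. Random walk on sparse random digraphs. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{BEFR} A. Brown, A. Eskin, S. Filip, F. Rodriguez Hertz. Absolute continuity of invariant measures for random diffeomorphisms. arXiv:2610.22654.
\bibitem{Cam} A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.
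\bibitem{DDB} A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48, 2020.
\bibitem{Erd} P. Erd\H{o}s. On a family of symmetric Bernoulli convolutions. \emph{Amer. J. Math.} 61, 1939.
\bibitem{GWXY} A. Guillin, Y. Wang, L. Xu, H. Yang. Error estimates between SGD with momentum and underdamped Langevin diffusion. arXiv:2410.17297.
\bibitem{HSY} B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.
\bibitem{JPS} T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. \emph{Comm. Math. Phys.} 270, 2007.
\bibitem{KH} V. Kaloshin, B. Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. \emph{Ann. of Math.} 165, 2007.
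\bibitem{KK} S. Kittle, C. Kogler. On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277.
\bibitem{LLYr} A. Lasota, T.-Y. Li, J. Yorke. Asymptotic periodicity of the iterates of Markov operators. \emph{Trans. Amer. Math. Soc.} 286, 1984.
\bibitem{LZW} Y. Lee, J. Zummo, W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.
\bibitem{LW} X. Li, W. B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599.
\bibitem{PW} D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
\bibitem{PSS} Y. Peres, K. Simon, B. Solomyak. Absolute continuity for random iterated function systems with overlaps. \emph{J. London Math. Soc.} 74, 2006.
\bibitem{Pol} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
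\bibitem{SZ} D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
\bibitem{SSU} K. Simon, B. Solomyak, M. Urba\'nski. Invariant measures for parabolic IFS with overlaps and random continued fractions. \emph{Trans. Amer. Math. Soc.} 353, 2001.
\bibitem{Sol} B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). \emph{Ann. of Math.} 142, 1995.
\bibitem{Talr} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{Ts1} M. Tsujii. Fat solenoidal attractors. \emph{Nonlinearity} 14, 2001.
\bibitem{Ts2} M. Tsujii. Physical measures for partially hyperbolic surface endomorphisms. \emph{Acta Math.} 194, 2005.
\end{thebibliography}

\appendix

\section{Supporting Lemmas}\label{sA}

\begin{lemma}[\cite{Talr}]\label{Tal}
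On a finite product of probability spaces, define the convex distance to a set $E$ by
\[
d_T(\omega,E)=\sup_{\alpha\ge0,\ \sum\alpha_i^2\le1}\ \inf_{\omega'\in E}\ \sum_i\alpha_i\mathbf 1\{\omega_i\ne\omega_i'\}.
\]
Then $\bP(E)\,\bP(d_T(\cdot,E)\ge v)\le e^{-v^2/4}$ for all $v\ge0$.
\end{lemma}

\begin{lemma}[\cite{LLYr}]\label{LLY}
Let $\sP$ be a linear operator on $L^1$ of a $\sigma$-finite measure space that maps densities to densities. Suppose that there is a norm-compact set $\mathcal F$ with $\dist(\sP^ku,\mathcal F)\to0$ for every density $u$. Then there is $p\ge1$ such that $\sP^{pk}u$ converges in $L^1$ for every density $u$.
\end{lemma}

\section{Proofs of Auxiliary Lemmas}\label{sB}

\subsection{Proofs of the Return Estimates}

\begin{proof}[Proof of Lemma \ref{L1}]
An \emph{edge} $(x,y,B)$ leads from the state $(x,y)$ to $(y,x^+)$, where $x^+=b_B(y)-\mu x$. We call $y$ its \emph{middle}. For a finite set of edges, let $Y$ be the set of all points $x,y,x^+$ that occur, and let $Y_0$ consist of those that are not middles. A \emph{fork} is a common middle of two edges with different batches. Two distinct edges with the same middle and the same batch give a relation
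\begin{equation}\label{rel}
x^++\mu x-\tilde x^+-\mu\tilde x=0,\qquad x\ne\tilde x .
\end{equation}
Let $\kappa$ be the rank of the coefficient vectors of these relations in $\R^Y$. We claim that almost surely every finite set of edges satisfies
\begin{equation}\label{count}
\#\{\text{forks}\}+\kappa\le|Y_0| .
\end{equation}

There are countably many combinatorial patterns, so fix one. The configurations of distinct points satisfying its relations form an open subset of a linear space of dimension $d(|Y|-\kappa)$. Select one edge at each middle, and at each fork a second edge with a different batch. This gives $q=|Y|-|Y_0|+\#\{\text{forks}\}$ equations $x^++\mu x-b_B(y)=0$.

On a compact set of configurations, the points are $2^{1-s}$-isolated for some $s$. Each of two different batches contains an index that the other does not. By \eqref{loc}, the left sides therefore have a joint density on $\R^{dq}$ that is bounded uniformly on this compact set. They are also uniformly Lipschitz in the configuration. Using an $\epsilon$-net, the probability that they have a common zero is $O(\epsilon^{dq-d(|Y|-\kappa)})$. It vanishes if $q>|Y|-\kappa$, which proves \eqref{count}.

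Call an edge \emph{cyclic} if it lies on a closed path of states. A union of closed paths has $Y_0=\emptyset$, and so has no fork. Thus cyclic edges with the same middle have the same batch. A trajectory uses a non-cyclic edge at most once.

Now take the edges of finitely many trajectories that start from one state and end at one position. Then $|Y_0|\le2$, so there are at most two forks and $\kappa\le2$. The supports of all the relations are therefore contained in a set of at most $8$ points. In \eqref{rel}, the coefficients of $x$ and $\tilde x$ are nonzero, because $\mu$ is not an integer. Hence at most $8$ edges share a given middle and batch, and at most $16M$ edges have a fork as their middle.

Apply this to all trajectories of length $l$ from $z$ with $x_l=x$. Such a trajectory is determined by the time, if any, at which it uses each non-cyclic edge at a fork. Indeed, at all other times the current position determines the batch. So there are at most $(l+1)^{16M}$ of them.

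Next apply it to a single finite trajectory. Call a $0$-return a \emph{switch} if its batch differs from the one used at the previous visit to that position. That position is then a fork, and one of the two edges is non-cyclic. So there are at most $32M$ switches. Given the past, each $0$-return is a switch with probability $1-1/M\ge1/2$. The expected number of $0$-returns is therefore at most $64M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Split $E$ according to the $2q$ distinct cells that contain the positions at times $j,j+1$. There are at most $C2^{2dqs}\le a_s^{-C}$ choices. Fix one, and form $\omega'$ by resampling the variables of these cells.

On the corresponding event, each of these variables is felt by only one of the listed positions, the one in its cell. So the trajectories follow $\omega'$ up to time $j$, and again from time $j+2$ on. Condition on $\omega'$ and on the variables $\tau_Q$. By \eqref{loc}, each trajectory satisfies, on the event,
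\[
x_{j+1}=F_1-ha_s\xi,\qquad x_{j+2}=F_2(x_{j+1})-ha_s\xi' .
\]
Here $F_1$ and $F_2$ are fixed by the conditioning, and the $2q$ batch averages $\xi,\xi'$ are independent with bounded densities. The $q$ states defined by these formulas have joint conditional density at most $(C/a_s)^{2dq}$. Since $\omega'$ has the law of $\omega$, the inequality follows. The last assertion holds because each later step has Jacobian $\mu^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
The sequences $g_i,\lambda_i,s_i$ below are local to this proof.

\emph{Step 1: four separated trajectories do not meet.} For $L,s\ge2$, put $s'(L,s)=\lceil C_1(L+s\log s)\rceil$ and $\epsilon'=2^{-s'}$. Let $\mathcal C_{L,s}$ be the event that there are $z\in\K$, $x\in\R^d$, $j\le L-2$ and four words of length $L$ such that
\begin{itemize}
\item the four trajectories from $z$ end within $\epsilon'$ of $x$;
\item their eight positions at times $j,j+1$ are $2^{-s-1}$-isolated among all their positions.
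\end{itemize}
Move $z$ to a net of mesh $\epsilon'C^{-L}$, and $x$ to a net of mesh $\epsilon'$. The eight positions remain $2^{-s-2}$-isolated, and the endpoints lie within $3\epsilon'$ of $x$. There are at most $C^L(\epsilon')^{-3d}$ choices of net points, words and $j$. By Lemma \ref{L2} at level $s+3$, each choice has probability at most $C^La_{s+3}^{-C}(\epsilon')^{4d}$. So $\bP(\mathcal C_{L,s})\le2^{-L-s}$ if $C_1$ is large. Almost surely, there is $s_*$ such that no $\mathcal C_{L,s}$ with $s\ge s_*$ occurs.

\emph{Step 2: initialization.} For a large integer $g_0$, put
\[
\lambda_i=\tfrac12g_0(3/2)^i,\qquad g_{i+1}=g_i\lceil\lambda_i^2\rceil,\qquad s_{i+1}=s'(g_{i+1},s_i).
\]
Then $\log g_{i+1}\le C(\log\lambda_i)^2\le\lambda_i/10$. Choose $s_0\ge s_*$ so that $p(g_0,2^{-s_0})\le e^{-\lambda_0}$ and, for every $z\in\K$, the expected number of $2^{-s_0}$-returns up to time $2g_0$ is at most $64M$. This is possible by Lemma \ref{L1} and compactness: only finitely many words are involved, and a limit of counterexamples as $s_0\to\infty$ would violate that lemma. We prove by induction that
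\begin{equation}\label{ind}
p(g_i,2^{-s_i})\le e^{-\lambda_i}.
\end{equation}
Assume this up to index $i$, and put $\epsilon=2^{-s_i}$.

\emph{Step 3: most positions are isolated.} Let $g_{i+1}\le L\le e^{\lambda_i/2}$. Split $(0,3L]$ into windows of length $g_i$, the last possibly shorter. Let $X_v\in[0,1]$ be the number of $\epsilon$-returns in window $v$, divided by $g_i$. Condition on the past up to the start of the preceding window, or up to time $0$ for the first window.

Returns with a gap at most $g_0$ contribute at most $64M/g_0$ to the mean of $X_v$, as we see by cutting the window into pieces of length $g_0$. A return at a given time with a given gap $l>g_0$ has probability at most $p(\min(l,g_i),\epsilon)$. So, for large $g_0$, the conditional mean is at most
\[
\frac{64M}{g_0}+\sum_{i'<i}g_{i'+1}e^{-\lambda_{i'}}+3Le^{-\lambda_i}\le\frac1{200}.
\]
Apply Azuma's inequality to the even and odd windows separately. There are at most $L/20$ returns, except with probability $2e^{-cL/g_i}$, where $c$ is absolute.

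Suppose that a time is not an $\epsilon$-return and its position is not $\epsilon/2$-isolated. Then it lies within $\epsilon/2$ of the position of a later return. No return serves two such times, since the later of the two would be an $\epsilon$-return. Hence, for every $z\in\K$,
\begin{equation}\label{few}
\PP_z\big(\text{more than }L/10\text{ of }x_0,\dots,x_{3L}\text{ are not }\tfrac\epsilon2\text{-isolated}\big)\le2e^{-c\lambda_i^2}.
\end{equation}

\emph{Step 4: the induction.} Take $L=g_{i+1}$, and fix $z$ and $x$. For $g_i\le j<L-g_i$, let $W_j$ be the set of words of length $L$ for which $|x_L-x|\le2^{-s_{i+1}}$ and $x_j,x_{j+1}$ are $\epsilon/2$-isolated in $x_0,\dots,x_L$. Choose a maximal subfamily of $W_j$ whose positions at time $j$ are more than $\epsilon$ apart, and likewise at time $j+1$. Let $q$ be its size.

By maximality, every word of $W_j$ comes within $\epsilon$ of a member of the subfamily at time $j$ or at time $j+1$. It then ends within $\epsilon$ of $x$, at least $g_i$ steps later. Using \eqref{ind} twice, $\PP_z(W_j)\le2qe^{-2\lambda_i}$.

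Draw an arrow from one member to another if some position of the first is within $\epsilon/2$ of the position of the second at time $j$ or $j+1$. Each member has at most $2(L+1)$ outgoing arrows. By Tur\'an's theorem, some $q/(4L+5)$ or more members have no arrows between them. Four such members would realize $\mathcal C_{L,s_i}$, so $q<4(4L+5)$. With \eqref{few},
\[
\PP_z(|x_L-x|\le2^{-s_{i+1}})\le2e^{-c\lambda_i^2}+8L(4L+5)e^{-2\lambda_i}\le e^{-\lambda_{i+1}} .
\]
This proves \eqref{ind}.

\emph{Step 5: conclusion.} We have $\log g_i=O(i^2)$ and
\[
\sqrt{\log s_{i+1}}\le\max\big(\sqrt{\log s_i},\sqrt{\log g_{i+1}}\big)+C,
\]
so $\log s_i=O(i^2)$. For large $\lambda$, choose $i$ with $\lambda\le\lambda_i<3\lambda/2$. Then $i=O(\log\lambda)$, and so $\max(g_{i+1},s_i+1)\le g(\lambda)\le e^{\lambda_i/2}$. Now (a) follows from \eqref{ind}, and (b) follows from \eqref{few} with $L=g(\lambda)$.
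\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Put $\sigma_0=\sigma$ and $\sigma_{i+1}=\lceil C_2\sigma_i\log\sigma_i\rceil$. Let $q_i$ be the supremum of
\[
\bE\Leb\{z\in\K:|x_l-x_0|\le4\cdot2^{-\sigma_i}\}
\]
over $1\le l\le2^i$, words and forcings. For $l=1$, the change of variables $z\mapsto(x_0,x_1)$ gives the bound $C2^{-\sigma}$.

Let $2\le l\le2^{i+1}$ and $j=\lfloor l/2\rfloor-1$. If $x_j$ or $x_{j+1}$ is not $2^{1-\sigma_i}$-isolated in $x_0,\dots,x_{l-1}$, there is a $2^{1-\sigma_i}$-return with gap at most $2^i$. Changing variables to the state at the earlier of its two times, we see that this case contributes at most $C^lq_i$. In the other case, Lemma \ref{L2} at level $\sigma_i$ applies for each $z$. Thus
\[
q_{i+1}\le C^{2^i}\big(q_i+a_{\sigma_i}^{-C}2^{-\sigma_{i+1}}\big)\le C^{2^i}(q_i+2^{-\sigma})
\]
if $C_2$ is large. With $I=\lceil\log_2g\rceil$, this gives $q_I\le C^g2^{-\sigma}$. Take $s=\sigma_I$. The bound on $s$ follows from $\sqrt{\log\sigma_{i+1}}\le\sqrt{\log\sigma_i}+C$.
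\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Take $s$ from Lemma \ref{L4} with $\sigma=g^2$. Then $s\le\exp((\log\log r)^C)$. We first discard three events:
\begin{itemize}
\item some $x_j$ with $g\le j\le r^2$ lies within $3\epsilon$ of $\mathcal I(z)$;
\item a $4\epsilon$-return with gap at least $g$ occurs by time $r^2$;
\item for some $j\in[4g,r^2]$, the $3g$ steps starting at time $j-4g$ contain no $4\epsilon$-isolated pair as in Lemma \ref{L3}(b).
\end{itemize}
On $\Omega_r$, for all values of the fine variables, their total probability is at most $Cr^4M^{g_1}e^{-\lambda_2}=Cr^4e^{-\lambda_1}$.

Outside these events, no frozen variable is felt from time $g$ on. A failure must then be a $4\cdot2^{-s}$-return at some $j\in[4g,r^2]$, with a gap $l<g$. Moreover, there is $i\in[j-3g,j-2g)$ such that $x_i,x_{i+1}$ are $4\epsilon$-isolated in $x_{j-4g},\dots,x_{j-g}$. Since there is no return with a long gap, they are isolated in all of $x_0,\dots,x_j$. They also lie in free cells.

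Fix $i,j,l$ and the word, and apply Lemma \ref{L2} at level $2g$. Let $\Psi$ be the indicator that $|x_j-x_{j-l}|\le4\cdot2^{-s}$ and that none of $x_{i+2},\dots,x_j$ feels a frozen variable. For a restarted trajectory, $\Psi$ does not depend on the values of the frozen variables, so we may average over them as well. Change variables to the state at time $j-l$, and use Lemma \ref{L4}. Summing over $i,j,l$, the remaining failure probability is at most
\[
r^2g^2a_{2g}^{-C}C^g2^{-g^2}.
\]
Since $g\ge\lambda_1=(\log r)^2$, both contributions are $o(r^{-8})$.
\end{proof}

\subsection{Proof of the Auxiliary Lemma for Total Variation Distance}

\begin{proof}[Proof of Lemma \ref{L6}]
Absorb $e$ into $b_B$. A change of variables and the chain rule give
\begin{equation}\label{basic}
\|\cT u\|\le\mu^{-d/2}\|u\|,\qquad\|\nabla\cT u\|\le C(\|\nabla u\|+2^s\|u\|).
\end{equation}
Let $\mathcal F_1,\mathcal F_2$ be the Fourier transforms in the first and second variable. Then
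\begin{equation}\label{FT}
\mathcal F_2\cT u(y,\zeta)=H(y,\zeta)\,\Pi_y\mathcal F_1u(-\mu\zeta,y),\qquad H(y,\zeta)=\frac1M\sum_Be^{-\mathrm i\langle\zeta,b_B(y)\rangle}.
\end{equation}
For $j=1,2$, let $S_j$ be the orthogonal projection onto frequencies of size at most $\Lambda_j$ in the $j$th variable, and put $S=S_1S_2$.

\emph{High frequency in the first variable.} Let $y\in Q$. The last factor in \eqref{FT} does not depend on $\omega_Q$. For $B\ne B'$, choose $i\in B\setminus B'$. By \eqref{loc}, the average of $e^{\mathrm i\langle\zeta,b_{B'}(y)-b_B(y)\rangle}$ over $\xi_{i,Q}$ has modulus at most $C/(a|\zeta|)$. So the average of $|H|^2$ over $\omega_Q$ is at most $1/M+C/(a|\zeta|)$. By Plancherel's theorem,
\[
\|\cT(I-S_1)\|^2\le\frac1{M\mu^d}+\frac C{a\Lambda_1}.
\]
This is where the threshold enters. Since $M\mu^d>1$, taking $\Lambda_1$ to be a large constant multiple of $1/a$ gives
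\begin{equation}\label{hf1}
\|\cT(I-S_1)\|\le\vartheta_0<1 .
\end{equation}

\emph{High frequency in the second variable only.} Fix $|\zeta|>\Lambda_2$, a batch $B$ and a cell $Q$. By \eqref{loc},
\[
v(y):=\mathbf 1_Q(y)e^{-\mathrm i\langle\zeta,b_B(y)\rangle}\Pi_y\mathcal F_1u(-\mu\zeta,y)=e^{\mathrm iha\tau_Q\langle\zeta,y-c_Q\rangle}v_0(y),
\]
where $v_0$ does not depend on $\tau_Q$. So $|\hat v|$ is the translate of $|\hat v_0|$ by $ha\tau_Q\zeta$. A given frequency is moved into $\{|\cdot|\le\Lambda_1\}$ with probability at most $C\Lambda_1/(a\Lambda_2)$. Averaging over $\tau_Q$, at most this fraction of the squared norm of $v$ survives $S_1$. We sum over the $O(2^{ds})$ relevant cells by the Cauchy--Schwarz inequality, average over $B$, and integrate in $\zeta$. This gives
\begin{equation}\label{hf2}
\|S_1(I-S_2)\cT\|^2\le\frac{C2^{ds}\Lambda_1}{a\Lambda_2}\le\varepsilon^2
\end{equation}
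for any prescribed constant $\varepsilon>0$, with $\Lambda_2=a^{-C}$.

The multipliers $\chi$ commute with $S_1$, $S_2$ and $\nabla$, so \eqref{basic}, \eqref{hf1} and \eqref{hf2} also hold for $\chi\cT$. They hold for $\cU$ with the two variables exchanged. Indeed, after this exchange $\cU$ is $\mu^{-d}$ times an operator of the form $\cT$, with $\mu$ and $b_B$ replaced by $1/\mu$ and $b_B/\mu$. The factor produced by Plancherel's theorem is again $\mu^{-d/2}$.

\emph{Proof of (i) and (ii).} Put $\cR=\cT(I-S)$, with the same convention for products. Since $I-S=(I-S_1)+S_1(I-S_2)$, the estimates above give, for $j\ge1$,
\[
\|\cR^{j+1}u\|\le\vartheta_0\|\cR^ju\|+\mu^{-d/2}\varepsilon\|\cR^{j-1}u\| .
\]
Choose $\varepsilon$ with $\vartheta_0+\mu^{-d/2}\varepsilon<1$. Then $\|\cR^j\|\le C\vartheta^j$ for some $\vartheta<1$. Telescoping in the two possible orders,
\[
\cT^l=\cR^l+\sum_{j<l}\cT^{l-j}S\cR^j=\cR^l+\sum_{j<l}\cR^{l-1-j}\cT S\cT^j .
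\]
By \eqref{basic}, $\cT$ has norm at most $C$ for the norm $\|\nabla u\|+2^s\|u\|$. Also $\|\nabla Su\|\le a^{-C}\|u\|$. So the first identity gives (i), and the same proof applies to $\cU$. For each $\omega$ we have $\|Sv\|_{L^2(dz)}\le a^{-C}\|v\|_{L^1(dz)}$, so the second identity gives (ii).

\emph{Proof of (iii).} Let $(x,y)\in\K$ with $y\in\operatorname{supp}\psi_Q$. The function $\bE_Qu$ does not depend on the variable of the cell containing $y$. By \eqref{loc}, that variable gives $b_B(y)$ a conditional density at most $Ca^{-d}$. Hence
\[
\bE\big|(\bE_Qu)(y,b_B(y)-\mu x)\big|\le Ca^{-d}\int_{|x'|\le\rho+1}\bE|u(y,x')|\,dx' .
\]
Apply this twice, using the chain rule for the gradient. For $z\in\K$ we get
\[
\bE|\cU^2u(z)|\le a^{-C}\|u\|,\qquad\bE|\nabla\cU^2u(z)|\le a^{-C}(\|u\|+\|\nabla u\|),
\]
the second bound for $u$ smooth in $z$. Integrating it along a segment gives
\[
\bE|\cU^2u(z)-\cU^2u(z')|\le a^{-C}|z-z'|(\|u\|+\|\nabla u\|).
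\]
By the first bound and density, this extends to all $u$ for which the right side is finite.

Finally, $\cU^{k-l-2}\Phi$ is bounded by $\sup|\Phi|$ and supported in a fixed bounded set, so its norm is at most $C\sup|\Phi|$. Decompose its image under $\cU^l$ as $u'+u''$, using (i). Apply the bound on $\cU^2u$ to $u'$, and the last inequality to $u''$. This proves (iii).
\end{proof}

\end{document}
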